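# ON POINTWISE OPTIMAL NONPARAMETRIC CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low's inequality bounds the expected length of a confidence interval from below, at each point of a convex parameter space, by a local modulus of continuity. We ask how closely one interval can follow this bound at all parameter points. We consider the value of a function at a point in the white noise model, over a periodic Sobolev ellipsoid or a ball in the wavelet norm of $B^s_{p,p}$, where $1\le p<\infty$ and $s>1/p$. The smallest worst-case ratio of expected length to the modulus is determined up to constants. It grows polynomially in the sample size, and its exponent drops when $p$ is an even integer. A polynomial lower bound is also proved for bounded densities whose $k$th derivative lies in an $L_p$ ball, $1<p<\infty$.

*Key words and phrases.* Confidence intervals, local modulus of continuity, Besov balls, density estimation.

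## 1. Introduction

A confidence interval for a linear functional $Tf$ should cover throughout a parameter space $\mathcal F$, and it should be short at the particular $f$ that produced the data. Suppose that we observe

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad 0\le x\le1,\tag{1}$$

and that $Tf=f(x_0)$. Fix $0<\alpha<1$ and call a confidence set $C_n$ *honest* if $P_f(Tf\in C_n)\ge1-\alpha$ for every $f\in\mathcal F$. Write $\mu$ for Lebesgue measure. For convex $\mathcal F$, the two-point argument of Low (1997) shows that honest sets satisfy $E_f\mu(C_n)\ge c(\alpha)\omega_n(f)$ at every $f\in\mathcal F$, where

$$\omega_n(f)=\sup\{|Tg-Tf|:g\in\mathcal F,\ \|g-f\|_2\le n^{-1/2}\}.\tag{2}$$

For densities with $\|f^{(k)}\|_\infty\le M$, Low obtained a bound of the minimax order multiplied by a power of $M-\|f^{(k)}\|_\infty$. This rules out adaptation inside the class, but it gives no information on the boundary.

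At any one $f$ specified in advance, the order $\omega_n(f)$ can be attained; see Pratt (1961), Cai and Low (2004) and Armstrong and Kolesár (2018). An improvement in the order of Low's bound must therefore use the fact that a single procedure has to serve for all $f$. The room for such an improvement is

$$\Pi_n=\inf_{C_n\text{ honest}}\ \sup_{f\in\mathcal F}\ \frac{E_f\mu(C_n)}{\omega_n(f)}.\tag{3}$$

Earlier results are mostly favorable to two-point bounds. Cai and Low (2004) attain the corresponding bounds over nested convex subspaces. Cai, Low and Xia (2013) show that $\Pi_n$ is bounded for monotone functions and for convex functions of one variable. Armstrong and Kolesár (2018) show that, over symmetric classes, the fixed-length intervals of Donoho (1994) are nearly optimal at the center. In a related testing problem, Armstrong (2015) finds a penalty for adaptation that is a power of $\log\log n$.

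We shall show that $\Pi_n$ grows polynomially on standard smoothness classes. Put

$$\kappa=\frac1{(2s+1)p-2},\qquad R_n=n^{1/2}N_n^{-s},\qquad N_n=\begin{cases}n^{1/(2s+1-1/p)},&p=2,4,6,\dots,\\ (n\log n)^{1/(2s+1)},&\text{otherwise.}\end{cases}\tag{4}$$

Then, for a ball in the wavelet norm of $B^s_{p,p}$ with $1\le p<\infty$ and $s>1/p$,

$$\Pi_n\asymp R_n^{\kappa}.\tag{5}$$

The same holds, with $p=2$, for periodic Sobolev ellipsoids. For example, over the periodic functions with $\int(f^{(k)})^2\le M^2$,

$$\Pi_n\asymp n^{1/(8k(4k+1))}.$$

To our knowledge, it was not previously known that $\Pi_n$ is unbounded for any of these classes. The loss also occurs at fixed functions. For every honest sequence of sets, and every $f$ outside a set of first category in $\mathcal F$, the ratio in (3) infinitely often exceeds any prescribed sequence of smaller order than $R_n^\kappa$.

The cause is that all parts of the function share one smoothness budget. If $f$ spends the budget away from $x_0$, little remains for a hidden spike at $x_0$, and a short interval is possible. An interval designed for $f$ can confirm this with one linear statistic. An interval designed for all $f$ must estimate a norm. Indeed, $N_n^{-s}$ is the minimax rate for estimating the $L_p$ norm of a Hölder signal of order $s$; see Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020).

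From that literature, including Cai and Low (2011), we borrow moment matching and the unbiased estimation of smooth approximations. Related tests of the size of a norm are studied by Kania, Manole, Wasserman and Balakrishnan (2025). Here a uniform error bound for the norm does not suffice, because the error must be compared with the local difficulty at every $f$.

Section 2 collects the tools for lower bounds. Section 3 evaluates $\omega_n(f)$ at every $f$ and proves the lower bound in (5). Section 4 constructs an interval that attains it. Section 5 treats density estimation.

## 2. Lower bounds from mixtures

Confidence sets are assumed jointly measurable and may be randomized. Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and write $P_\pi$ for the law of the data under a prior $\pi$. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and the parameter space.

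The first lemma is the argument of Pratt (1961) and Low (1997), with priors in place of points. Cai and Guo (2017) use mixtures in a similar way.

**LEMMA 1.** *Let $C$ be honest, let $\pi$ be a prior on $\mathcal F$ and let $D$ be an interval. Suppose that for each $x\in D$ there is a prior $\pi^x$ on $\{f\in\mathcal F:Tf=x\}$ with $\mathrm{TV}(P_\pi,P_{\pi^x})\le\gamma$. Then*

$$\int E_f\mu(C)\,\pi(df)\ge(1-\alpha-\gamma)\mu(D).$$

PROOF. For $x\in D$, we have $P_\pi(x\in C)\ge P_{\pi^x}(x\in C)-\gamma\ge1-\alpha-\gamma$. Integrate over $D$ and apply Fubini's theorem. □

We need two distributions on the line that have different absolute $p$th moments but are hard to distinguish in noise. For such a pair $\pi_0,\pi_1$, write $m_r=\int|x|^p\,d\pi_r$. For noneven $p$, part (ii) below matches characteristic functions on an interval, a device used, for example, by Cai and Jin (2010).

**LEMMA 2.** *Let $p\ge1$.*

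(i) *Let $L=p$ if $p$ is an even integer, and let $L\ge2$ be any integer otherwise. There are finitely supported distributions $\pi_0,\pi_1$, each with mass at least $1/2$ at zero, whose moments of order less than $L$ agree and for which $m_0<m_1$.*

(ii) *There are distributions $\pi_0,\pi_1$, with all moments finite and $m_0<m_1$, that have the following property. Let $Q_r$ be the law of $(\tau\xi_i+z_i)_{i\le m}$, where $\xi_i\sim\pi_r$ and $z_i\sim N(0,1)$ are all independent. Then, for $0<\tau\le1$ and $m\ge1$,*

$$\mathrm{TV}(Q_0,Q_1)\le\begin{cases}K\sqrt m\,\tau^p,&p\text{ even},\\ Km\exp(-1/(4\tau^2)),&\text{otherwise.}\end{cases}$$

PROOF. (i) The functions $1,x,\dots,x^{L-1},|x|^p$ are linearly independent. Hence some finitely supported signed measure annihilates the first $L$ of them and is positive on the last. Its positive and negative parts have equal mass. Scale each to mass $1/2$ and add an atom of mass $1/2$ at zero.

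(ii) For even $p$, use (i), and let $d_l$ be the difference of the $l$th moments. The densities $q_0,q_1$ of one coordinate, relative to the standard normal law $\Phi$, are at least $1/2$. The Hermite expansion gives

$$\int(q_0-q_1)^2\,d\Phi=\sum_{l\ge p}\tau^{2l}d_l^2/l!\le K\tau^{2p}.$$

The Kullback–Leibler divergence per coordinate is at most twice this quantity. Pinsker's inequality gives the claim.

For other $p$, the function $|x|^p$ is not infinitely differentiable, so its distributional Fourier transform is not supported in $[-1,1]$. There is therefore a real Schwartz function $\nu$ with $\hat\nu=0$ on $[-1,1]$ and $\int|x|^p\nu>0$. Since $\int\nu=0$, we may scale $\nu$ so that $\nu_+$ and $\nu_-$ are probability densities. Let these define $\pi_1$ and $\pi_0$.

The difference $G$ of the two Lebesgue densities of one coordinate has transform $\hat G(t)=\hat\nu(\tau t)e^{-t^2/2}$, which vanishes for $|t|\le1/\tau$. The Cauchy–Schwarz inequality and Plancherel's theorem give

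$$\|G\|_1\le K(\|\hat G\|_2+\|\hat G'\|_2)\le K\exp(-1/(4\tau^2)).$$

Sum over the $m$ coordinates. □

## 3. Bounds for Besov and Sobolev balls

Put $\varepsilon=n^{-1/2}$ and $\sigma=s+1/2-1/p$, so that $\sigma>1/2$ and $\kappa=1/(2\sigma p)<1$. In an orthonormal basis $e_0=1,e_1,e_2,\dots$, model (1) becomes $Y_i=\theta_i+\varepsilon z_i$, with independent standard normal $z_i$. Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$, and set

$$J(f)=\sum_{i\ge1}|a_i\theta_i|^p,\qquad\mathcal F=\{f:J(f)\le1\}.$$

Throughout Sections 3 and 4, $M>0$ is fixed and $\mathcal F$ is one of the following.

(a) *A Besov ball.* The $e_i$, $i\in I_j$, are the periodized Daubechies wavelets of level $j$, and $a_i=2^{j\sigma}/M$. Here $1\le p<\infty$ and $s>1/p$.

(b) *A Sobolev ellipsoid.* Here $p=2$ and $s>1/2$. The functions $e_{2l-1}$ and $e_{2l}$ are $\sqrt2\cos2\pi l(x-x_0)$ and $\sqrt2\sin2\pi l(x-x_0)$, and $a_{2l-1}=a_{2l}=(2\pi l)^s/M$.

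Let $t_i=e_i(x_0)$, so that $Tf=\sum t_i\theta_i$, and let $S_j=\{i\in I_j:t_i\ne0\}$. We use only the following facts:

$$a_i\asymp2^{j\sigma}\ \ (i\in I_j),\qquad\sum_{i<2^j}t_i^2\asymp2^j,\qquad\|u\|_p\asymp\|u\|_2\ \ (u\in\mathbb R^{S_j}),\tag{6}$$

and $|I_j\setminus S_j|\ge2^{j-1}$ for large $j$. They are immediate in case (b). In case (a), $|S_j|$ is bounded. Also, $\sum_{i<2^j}t_i^2$ is the sum of squares of the level $j$ scaling functions at $x_0$. Boundedly many of these values are nonzero, each is $O(2^{j/2})$, and their sum is $2^{j/2}$.

The minimax rate in this problem is

$$\rho_n=\varepsilon^{1-1/(2\sigma)}.$$

The quantity that replaces Low's distance to the boundary is the *slack*

$$\Delta(f,\varepsilon)=1-\inf\{J(g):\|g-f\|_2\le\varepsilon\}.$$

For $f\in\mathcal F$, it is nonnegative, nondecreasing and concave in $\varepsilon$. Hence

$$\Delta(f,\lambda\varepsilon)\le(1\vee\lambda)\Delta(f,\varepsilon).\tag{7}$$

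Suppose that $0\le b_i\le|\theta_i|$ for $i\ge1$, and move each $\theta_i$ toward zero by $b_i$. Since $x^p-(x-b)^p\ge bx^{p-1}$ for $0\le b\le x$, (7) yields

$$1-J(f)+\sum_{i\ge1}a_i^pb_i|\theta_i|^{p-1}\le\Bigl(1\vee\frac{\|b\|_2}{\varepsilon}\Bigr)\Delta(f,\varepsilon).\tag{8}$$

The sum $\sum_{i\ge1}\theta_i^2$ is bounded on $\mathcal F$. Taking $b_i=|\theta_i|$ therefore gives, for some $0<c_0\le1$,

$$c_0\varepsilon\le\Delta(f,\varepsilon)\le1.\tag{9}$$

Write $J_S$ for the part of $J$ with indices in $S$. By (6), there is a constant $K_0$ such that $\|\theta_{S_j}\|_2\le K_02^{-j\sigma}J_{S_j}(f)^{1/p}$. For $c_0\varepsilon\le\delta\le2$, let $j(\delta)$ be the least $j\ge0$ with $\varepsilon2^{j\sigma}\ge2K_0\delta^{1/p}$. Then

$$\varepsilon2^{j(\delta)\sigma}\asymp\delta^{1/p},\qquad\varepsilon2^{j(\delta)/2}\asymp\rho_n\delta^\kappa.\tag{10}$$

**LEMMA 3.** *Let $c_0\varepsilon\le\delta\le2$.*

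(i) *If $f\in\mathcal F$ and $\Delta(f,\varepsilon)\le\delta$, then $J_{S_j}(f)\le\delta$ for all $j\ge j(\delta)$, and*

$$\sum_{i\ge2^{j(\delta)}}|t_i\theta_i|\le K\rho_n\delta^\kappa.$$

(ii) *For some $j\ge j(\delta)$ there is a function $u$, with coefficients supported on $S_j$, such that $\|u\|_2=\varepsilon$, $J(u)\le K\delta$ and $Tu\ge c\rho_n\delta^\kappa$.*

PROOF. Put $x=J_{S_j}(f)/\delta$. Apply (8) with $b_i=|\theta_i|$ on $S_j$ and zero elsewhere. This gives $x\le1\vee\frac12x^{1/p}$, so $x\le1$. Consequently,

$$\sum_{i\in S_j}|t_i\theta_i|\le K2^{-j(\sigma-1/2)}\delta^{1/p}.$$

Summing over $j\ge j(\delta)$ and using (10) proves (i).

By the second relation in (6), some $j$ between $j(\delta)$ and $j(\delta)+K$ has $\|t_{S_j}\|_2\ge c2^{j/2}$. Give $u$ the coefficient vector $\varepsilon t_{S_j}/\|t_{S_j}\|_2$. Then (6) and (10) prove (ii). □

We can now evaluate Low's bound everywhere, including on the boundary.

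**THEOREM 1.** *For the classes* (a) *and* (b), *uniformly in $f\in\mathcal F$ and $n\ge1$,*

$$\omega_n(f)\asymp\rho_n\,\Delta(f,n^{-1/2})^\kappa.$$

PROOF. Write $\Delta=\Delta(f,\varepsilon)$ and $\delta=2\Delta$. If $g\in\mathcal F$ and $\|g-f\|_2\le\varepsilon$, then $\Delta(g,\varepsilon)\le\delta$ by (7). Thus Lemma 3(i) applies to both $f$ and $g$. The indices below $2^{j(\delta)}$ contribute at most $K\varepsilon2^{j(\delta)/2}$ to $|Tg-Tf|$. With (10), this proves the upper bound.

By (7), there is also a $g$ with $\|g-f\|_2\le\varepsilon/2$ and $J(g)\le1-\Delta/3$. Take $u$ and $j$ from Lemma 3(ii). Since $J_{S_j}(g)\le\delta$, Minkowski's inequality gives

$$J(g+\eta u)-J(g)\le\delta\{(1+K\eta)^p-1\}\le\Delta/3$$

for a small constant $0<\eta\le1/2$. Both $g$ and $g+\eta u$ then belong to $\mathcal F$ and lie within $\varepsilon$ of $f$. Hence $2\omega_n(f)\ge\eta Tu$. □

The next theorem gives functions whose modulus is small but at which an honest set must have the full minimax size.

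**THEOREM 2.** *Let $\mathcal F$ be of type* (a) *or* (b). *Let $g$ have finitely many nonzero coefficients, with $J(g)<1$. There are constants $c$, $K$ and $n_0$, which may also depend on $g$, such that for every $n\ge n_0$ and every honest $C_n$, some $f\in\mathcal F$ satisfies*

$$E_f\mu(C_n)\ge c\rho_n,\qquad\Delta(f,\varepsilon)\le K/R_n,\qquad\|f-g\|_2\le KN_n^{-s}.$$

*In particular, $\Pi_n\ge cR_n^\kappa$.*

PROOF. Write $R=R_n$ and take $\pi_0,\pi_1$ from Lemma 2(ii). Choose $j$ with $K_1N_n\le2^j<2K_1N_n$, where $K_1$ is a large constant, and put $Z=I_j\setminus S_j$. For large $n$, the coefficients of $g$ vanish on $Z$. Consider

$$f_\xi=g+\varepsilon\tau\sum_{i\in Z}\xi_ie_i.$$

Note that $Tf_\xi=Tg$ for every $\xi$. Choose $\tau$ so that $J(f_\xi)$ has mean $1-1/R$ when the $\xi_i$ are independent with law $\pi_1$. Then, for large $n$ and with constants independent of $K_1$,

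$$(\varepsilon\tau a_i)^p\asymp2^{-j}\quad(i\in Z),\qquad\tau\asymp n^{1/2}2^{-j(s+1/2)}.\tag{11}$$

By (4), $\tau2^{j/(2p)}\le KK_1^{-s}$ for even $p$, and $\tau\sqrt j\le KK_1^{-s}$ for other $p$. We can therefore fix $K_1$ so that, by Lemma 2(ii), the laws of the data under the two product priors are within $(1-\alpha)/4$ in total variation. Having done so, we have $\tau\to0$ and $\tau2^{j/2}\asymp R$.

Under either prior, the variance of $J(f_\xi)$ is $O(2^{-j})=o(R^{-2})$. Under $\pi_1$, with probability tending to one,

$$1-2/R\le J(f_\xi)\le1,\qquad\sum_{i\in Z}(1+|\xi_i|)^{2p}\le K2^j.\tag{12}$$

Let $\pi$ be the law of $f_\xi$ under $\pi_1$, conditioned on (12). If $f=f_\xi$ satisfies (12), then $\|f-g\|_2\le K\varepsilon R=KN_n^{-s}$. Moreover, the subgradient inequality for $J$ and (11) give

$$\begin{aligned}\Delta(f,\varepsilon)&\le1-J(f)+p\varepsilon\Bigl(\sum_{i\ge1:\,\theta_i\ne0}a_i^{2p}|\theta_i|^{2p-2}\Bigr)^{1/2}\\&\le\frac2R+K\varepsilon+\frac K{\tau2^{j/2}}\le\frac KR.\end{aligned}$$

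Under $\pi_0$, with probability tending to one,

$$J(f_\xi)\le1-\zeta,\qquad\zeta=\tfrac12(1-J(g))(1-m_0/m_1)>0.\tag{13}$$

Take $u$ from Lemma 3(ii) with $\delta=1$. Its coefficient support is disjoint from $Z$ and, for large $n$, from that of $g$. Choose a constant $0<\eta\le(1-\alpha)/4$ with $J(\eta u)\le\zeta$.

For $0\le\lambda\le\eta$, consider the law of $f_\xi+\lambda u$ under $\pi_0$, conditioned on (13). It is a prior on $\mathcal F$ under which the functional equals $Tg+\lambda Tu$. Adding $\lambda u$ changes the law of the data by at most $\eta$ in total variation, and the two conditionings change it by $o(1)$. Lemma 1 thus gives

$$\int E_f\mu(C_n)\,\pi(df)\ge\Bigl(\frac{1-\alpha}2-o(1)\Bigr)\eta Tu\ge c\rho_n.$$

Some $f_\xi$ satisfying (12) therefore has all three properties. The last assertion follows from Theorem 1 on taking $g=0$. □

**COROLLARY.** *Let $\mathcal F$ be of type* (a) *or* (b), *with the $L_2$ metric. Let each $C_n$ be honest, and let $0<b_n=o(R_n^\kappa)$. Then*

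$$\limsup_{n\to\infty}\frac{E_f\mu(C_n)}{b_n\,\omega_n(f)}=\infty$$

*for every $f$ in a dense $G_\delta$ subset of $\mathcal F$.*

PROOF. The set $\mathcal F$ is closed in $L_2$. By (7),

$$\Delta(f',\varepsilon)\le(1+\|f'-f\|_2/\varepsilon)\Delta(f,\varepsilon),$$

so the slack is continuous on $\mathcal F$. The expected measure is lower semicontinuous, being the supremum over $l$ of the continuous functions $E_f(\mu(C_n)\wedge l)$. Hence the sets

$$O_m=\bigcup_{n\ge m}\{f\in\mathcal F:E_f\mu(C_n)>m\,b_n\rho_n\Delta(f,n^{-1/2})^\kappa\}$$

are open. The functions $g$ allowed in Theorem 2 are dense in $\mathcal F$, and that theorem places each of them in the closure of $O_m$. Apply Baire's theorem and Theorem 1 to $\bigcap_mO_m$. □

## 4. An interval that attains the bound

By Lemma 3, an upper confidence bound for the slack controls the bias of a projection estimator. We shall construct such a bound whose expectation exceeds the slack by a factor of at most $KR_n$.

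When $p$ is not even, we need a minorant of $|x|^p$ that can be estimated without bias. It is chosen to be exact at zero, so that vanishing coefficients contribute no approximation error.

**LEMMA 4.** *For $p\ge1$ there is an entire function $\phi$, real on the real line, such that, for real $x$ and complex $z$,*

$$0\le|x|^p-\phi(x)\le K(|x|\wedge1)|x|^{p-1},\qquad|\phi'(z)|\le K(1+|\mathrm{Re}\,z|)^{p-1}e^{K|\mathrm{Im}\,z|}.$$

PROOF. Let $\operatorname{sinc}z=(\sin z)/z$ and fix an integer $m\ge p+1$. Let $q$ be the probability density proportional to $\operatorname{sinc}^{2m}$, and let $h(x)=(|x|-1)_+^p$. For a small constant $\eta>0$, put

$$Q(z)=\int q(z-u)h(u)\,du,\qquad\phi(z)=\{1-\operatorname{sinc}^2(\eta z)\}^mQ(z).$$

Both $\operatorname{sinc}z$ and its derivative are $O(e^{|\mathrm{Im}\,z|}/(1+|z|))$. Hence $Q$ is entire. Up to a factor $Ke^{K|\mathrm{Im}\,z|}$, the functions $Q$ and $Q'=q*h'$ are bounded by $(1+|\mathrm{Re}\,z|)^p$ and $(1+|\mathrm{Re}\,z|)^{p-1}$, respectively. The product rule gives the bound on $\phi'$.

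The density $q$ is symmetric and has a finite $p$th moment. By dominated convergence, $|x|^{1-p}(Q(x)-|x|^p)\to-p$ as $|x|\to\infty$. Thus $\phi(x)\le Q(x)\le|x|^p$ outside a bounded interval that does not depend on $\eta$. On that interval, $\phi(x)\le K(\eta x)^{2m}\le|x|^p$ once $\eta$ is small enough.

Finally, $\phi\ge0$ on the real line. For $|x|\ge1$, Jensen's inequality $Q\ge h$ gives

$$\phi(x)\ge\{1-m/(\eta x)^2\}h(x)\ge|x|^p-K|x|^{p-1}.\qquad\square$$

**LEMMA 5.** *For all large $n$ there is a statistic $\hat\Delta\in[\varepsilon,1]$ such that, for every $f\in\mathcal F$,*

$$P_f\{\hat\Delta\ge\Delta(f,\varepsilon)\}\ge1-\alpha/2,\qquad E_f\hat\Delta\le KR_n\Delta(f,\varepsilon).$$

PROOF. Write $N=N_n$, $R=R_n$, $\Delta=\Delta(f,\varepsilon)$ and $J_S=J_S(f)$. Put

$$G_S=\inf\{J_S(g):\|g-f\|_2\le\varepsilon\}.$$

For any partition of the positive integers into sets $S$, we have $\sum_SG_S\le1-\Delta$. It suffices to find a partition and statistics $\hat J_S\ge0$ with

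$$P_f(\hat J_S\le G_S\text{ for all }S)\ge1-\alpha/2,\qquad E_f\sum_S(J_S-\hat J_S)_+\le KR\Delta.\tag{14}$$

Indeed, $\hat\Delta=\varepsilon\vee(1-\sum_S\hat J_S)$ then has the required properties, by (9) and the inequality $1-J(f)\le\Delta$.

Set $v_i=\theta_i/\varepsilon$, $y_i=v_i+z_i$ and $W_i=(\varepsilon a_i)^p$. On $I_j$ we have $W_i\asymp w_j:=(\varepsilon2^{j\sigma})^p$. In these units, (8) implies

$$\sum_iW_ib_i|v_i|^{p-1}\le(1\vee\|b\|_2)\Delta\qquad\text{whenever }0\le b_i\le|v_i|.\tag{15}$$

The constraint $J(f)\le1$ implies that, for $0<\lambda\le\infty$,

$$\sum_{i\in I_j}(|v_i|\wedge\lambda)^2\le\begin{cases}Kn2^{-2js},&p\ge2,\\K\lambda^{2-p}/w_j,&p<2.\end{cases}\tag{16}$$

Let $j_*$ be the least integer with $2^{j_*}\ge N$.

*Even $p$.* Here $R=N^{1/2-1/(2p)}$. Partition the indices into the levels $I_j$. For $j>j_*$, put $\hat J_{I_j}=0$. By (16), these levels together have $\sum v_i^2\le KR^2$, so (15) gives $\sum_{j>j_*}J_{I_j}\le KR\Delta$.

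For $j\le j_*$, let $H_p$ be the monic Hermite polynomial of degree $p$, and put

$$\nu_j=(J_{I_j}/w_j)^{1/p},\qquad U_j=w_j^{-1}\sum_{i\in I_j}W_iH_p(y_i),\qquad\hat\nu_j=(U_j)_+^{1/p}.$$

The variable $H_p(y_i)$ has mean $v_i^p$ and variance

$$\sum_{l=1}^p\binom pl^2l!\,v_i^{2(p-l)}\le K(1+v_i^{2p-2}).$$

As $2p-2\ge p$, it follows that $EU_j=\nu_j^p$ and $\operatorname{Var}U_j\le K(2^j+\nu_j^{2p-2})$. Also,

$$|\hat\nu_j-\nu_j|\le\min\{|U_j-\nu_j^p|^{1/p},\ |U_j-\nu_j^p|/\nu_j^{p-1}\}.$$

Put $r_j=2^{j/(2p)}$. Using the first bound if $\nu_j\le r_j$, and the second otherwise, we obtain $E|\hat\nu_j-\nu_j|\le Kr_j$. Now define

$$\hat J_{I_j}=w_j(\hat\nu_j-K_1\ell_jr_j)_+^p,\qquad\ell_j=(j_*-j+1)^2.$$

Since $\|\cdot\|_p\le\|\cdot\|_2$ for sequences, $(G_{I_j}/w_j)^{1/p}\ge\nu_j-K$. Markov's inequality and the summability of $1/\ell_j$ give the first part of (14) when $K_1$ is large.

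Furthermore,

$$E(J_{I_j}-\hat J_{I_j})_+\le K\ell_jJ_{I_j}\min(1,r_j/\nu_j).$$

Apply (15) with $b_i=\min(1,r_j/\nu_j)|v_i|$ on $I_j$ and zero elsewhere. Hölder's inequality gives $\|b\|_2\le K2^{j(1/2-1/p)}r_j$. The last display is therefore at most $K\ell_j2^{j(1/2-1/(2p))}\Delta$. Summing over $j\le j_*$ completes (14).

*Other $p$.* Here $R^2=N/\log n$ and $w_{j_*}\asymp(\log n)^{p/2}/N$. Let $B$ be the union of the $I_j$ with $|j-j_*|\le\sqrt{j_*}$. The partition consists of $B$ and the singletons outside $B$. We have

$$|B|=N^{1+o(1)},\qquad W_i=N^{-1+o(1)}\quad(i\in B).\tag{17}$$

All $o(1)$ terms in this proof are uniform in $f$ and $i$.

Put $\lambda_i=2\sqrt{\log(ni)}$, and let $\mathcal E$ be the event that $|z_i|\le\lambda_i$ for all $i\ge1$. Then $P(\mathcal E^c)\le4n^{-2}$. The sum in (14) is at most one, so by (9) the contribution of $\mathcal E^c$ to its expectation is at most $K\Delta$.

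Define

$$\hat v_i=(|y_i|-\lambda_i-1)_+,\qquad\beta_i=|v_i|\wedge3\lambda_i.$$

On $\mathcal E$,

$$W_i\hat v_i^p\le G_{\{i\}},\qquad0\le|v_i|^p-\hat v_i^p\le p\beta_i|v_i|^{p-1}.\tag{18}$$

For $i\notin B$, take $\hat J_{\{i\}}=W_i\hat v_i^p$. The levels below $B$ contribute at most $KN2^{-\sqrt{j_*}}\log n$ to $\sum\beta_i^2$. By (16), the levels above $B$ contribute at most $KR^2$ if $p\ge2$. If $p<2$, they contribute at most

$$KN\sum_{j>j_*+\sqrt{j_*}}j\,2^{-(j-j_*)\sigma p}.$$

In either case $\sum_{i\notin B}\beta_i^2\le KR^2$. By (15) and (18), the singletons contribute at most $KR\Delta$ to the sum in (14) on $\mathcal E$.

It remains to treat $B$. Let $\tau=K_2/\sqrt{\log n}$ and $\phi_\tau(z)=\tau^p\phi(z/\tau)$, with $\phi$ from Lemma 4. Generate independent standard normal variables $z_i'$, and put

$$U=\sum_{i\in B}W_i\,\mathrm{Re}\,\phi_\tau(y_i+\sqrt{-1}\,z_i'),\qquad V^2=\sum_{i\in B}W_i^2(1+|v_i|)^{2p-2}.$$

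The statistic $U$ is a form of the classical unbiased estimator obtained by inverting the heat equation [Kolmogorov (1950)]. The variable $\zeta_i=z_i+\sqrt{-1}\,z_i'$ is rotation invariant, so the mean value property gives $EU=\sum_BW_i\phi_\tau(v_i)$. By Lemma 4, once $\tau\le1$,

$$\begin{aligned}E|\phi_\tau(v_i+\zeta_i)-\phi_\tau(v_i)|^2&\le KE\{|\zeta_i|^2(1+|v_i|+|\zeta_i|)^{2p-2}e^{K|\zeta_i|/\tau}\}\\&\le K(1+|v_i|)^{2p-2}e^{K/\tau^2},\end{aligned}$$

where $K$ does not depend on $K_2$. Fix $K_2$ so large that $\operatorname{Var}U\le N^{1/4}V^2$ for large $n$.

The levels up to $j_*$ contribute at most $KN\tau^2$ to $\sum_{i\ge1}(|v_i|\wedge\tau)^2$. Applying (16) to the higher levels shows that the whole sum is at most $KR^2$. Lemma 4 and (15) now yield

$$0\le J_B-EU\le K\sum_{i\in B}W_i(|v_i|\wedge\tau)|v_i|^{p-1}\le KR\Delta.\tag{19}$$

Let $\hat V$ be obtained from $V$ by replacing $|v_i|$ with $|y_i|+\lambda_i$. On $\mathcal E$, we have $V\le\hat V\le N^{o(1)}V$. Define

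$$\hat J_B=\max\Bigl\{\sum_{i\in B}W_i\hat v_i^p,\ U-N^{1/4}\hat V\Bigr\}.\tag{20}$$

On $\mathcal E$, the first entry is at most $G_B$. By convexity, $G_B\ge J_B-pV$. Hence, by (19) and Chebyshev's inequality, the probability that $\mathcal E$ occurs and the second entry exceeds $G_B$ is at most $N^{1/4}/(N^{1/4}-p)^2$. This proves the first part of (14) for large $n$.

If $\sum_B\beta_i^2\le R^2$, then (15), (18) and the first entry of (20) give $J_B-\hat J_B\le KR\Delta$ on $\mathcal E$, as required.

Suppose instead that $\sum_B\beta_i^2>R^2=N^{1-o(1)}$. Then $\sum_B\beta_i^p\ge N^{1-o(1)}$. For $p\ge2$ this follows from Hölder's inequality, and for $p<2$ it follows from $\beta_i\le N^{o(1)}$. Since also $\sum_B\beta_i^2\le N^{1+o(1)}$, (15) and (17) give

$$\Delta\ge N^{-1/2-o(1)}.\tag{21}$$

Let $V_1^2$ be the sum of $W_i^2|v_i|^{2p-2}$ over those $i\in B$ with $|v_i|\ge1$. If $V_1>0$, apply (15) with $b_i=W_i|v_i|^{p-1}/V_1\le1$ on these indices and zero elsewhere. This gives $V_1\le\Delta$. Thus, by (17) and (21),

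$$V\le K\Bigl(\sum_BW_i^2\Bigr)^{1/2}+KV_1\le N^{o(1)}\Delta.$$

Using the second entry of (20), together with (19), we conclude that

$$E\{(J_B-\hat J_B)_+1_{\mathcal E}\}\le KR\Delta+N^{1/4+o(1)}\Delta\le KR\Delta.\qquad\square$$

**THEOREM 3.** *Let $\mathcal F$ be of type* (a) *or* (b). *For all large $n$ there is an honest randomized interval $C_n$, of length at most $K\rho_n$, such that*

$$E_f\mu(C_n)\le KR_n^\kappa\,\omega_n(f)\qquad\text{for every }f\in\mathcal F.$$

*Consequently, $\Pi_n\asymp R_n^\kappa$.*

PROOF. Adding and subtracting independent noise of level $\varepsilon$ produces two independent copies of the data, each with $n/2$ in place of $n$. This replacement changes $\rho_n$, $R_n$ and the slack by bounded factors. We may therefore work with two copies $Y$ and $Y'$ of noise level $\varepsilon$.

Compute $\hat\Delta$ from $Y$. Let $C_n$ have endpoints

$$\sum_{i<2^{j(\hat\Delta)}}t_iY_i'\ \pm\ K_3\rho_n\hat\Delta^\kappa.$$

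Given $\hat\Delta$, the center is normal with standard deviation at most $K\rho_n\hat\Delta^\kappa$, by (6) and (10). When $\hat\Delta\ge\Delta(f,\varepsilon)$, Lemma 3(i) gives a bound of the same form for its bias. By Lemma 5, a large constant $K_3$ therefore makes $C_n$ honest.

The length is at most $K\rho_n$ because $\hat\Delta\le1$. Since $\kappa<1$, Jensen's inequality, Lemma 5 and Theorem 1 give

$$E_f\mu(C_n)\le K\rho_n\{R_n\Delta(f,\varepsilon)\}^\kappa\le KR_n^\kappa\omega_n(f).$$

Theorem 2 supplies the matching lower bound. □

## 5. A density estimation example

The polynomial loss requires neither Gaussian noise nor a sequence norm. Let $X_1,\dots,X_n$ be independent with density $f$, and let $Tf=f(0)$. Fix an integer $k\ge1$ and numbers $a,M>0$ and $1<p<\infty$. Let $\mathcal D$ consist of the densities on the line for which $f^{(k-1)}$ is locally absolutely continuous and

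$$\|f\|_\infty\le a,\qquad J(f):=M^{-p}\int|f^{(k)}|^p\le1.$$

Following Low (1997), define the modulus by

$$\omega_n(f)=\sup\{|f_1(0)-f(0)|:f_1\in\mathcal D,\ \mathrm{TV}(P_{f_1}^n,P_f^n)\le1/2\}.$$

Define $\sigma$, $\kappa$ and $\rho_n$ as before, with $s=k$.

**THEOREM 4.** *Let $L=p$ if $p$ is an even integer, and let $L\ge2$ be any integer otherwise. Put $R=n^{1/2-k/(2k+1-1/L)}$. For all large $n$ and every $C_n$ that is honest over $\mathcal D$, some $f\in\mathcal D$ satisfies*

$$E_f\mu(C_n)\ge c\rho_n,\qquad\omega_n(f)\le K\rho_nR^{-\kappa}.$$

*The constants may depend on $L$.*

Thus the ratio (3) for $\mathcal D$ is at least $cR_n^\kappa$ for even $p$, and at least $R_n^\kappa n^{-o(1)}$ for other $p$.

PROOF. Take a compactly supported spline whose $k$th distributional derivative is a finite combination of point masses. Convolve it with a sufficiently narrow copy of the bump $\exp(-1/(1-x^2))1_{\{|x|<1\}}$. The result $\psi$ has $k$th derivative equal to a combination of disjoint bumps. Hence $|\psi^{(k)}|^{p-1}\operatorname{sgn}\psi^{(k)}$ is infinitely differentiable.

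Choose two functions of this kind. The first is a nonzero $\psi$ supported in $(0,1)$, with $\int\psi=0$. The second is a density $g$ that equals a constant $g_0>0$ on $[-1,2]$. After a dilation, we may assume that $\|g\|_\infty<a$ and $J(g)<1$.

Let $N=\lceil K_1n^{1/(2k+1-1/L)}\rceil$, and put

$$f_\xi(x)=g(x)+b\sum_{i=0}^{N-1}\xi_i\,\psi(N(x-1)-i).$$

Here the $\xi_i$ are independent, with common law $\pi_0$ or $\pi_1$ from Lemma 2(i). We have

$$J(f_\xi)=J(g)+J(\psi)(bN^k)^p\,\frac1N\sum_i|\xi_i|^p.$$

Choose $b\asymp N^{-k}$ so that this has mean $1-1/R$ under $\pi_1$. For large $n$, each $f_\xi$ is a density bounded by $a$. The variance of $J(f_\xi)$ is $O(1/N)=o(R^{-2})$. Thus, with probability tending to one, $1-2/R\le J(f_\xi)\le1$ under $\pi_1$, and (13) holds under $\pi_0$.

We next compare the two mixtures. The probabilities of the $N$ cells of $[1,2]$ do not depend on $\xi$. Given the allocation of observations to cells, the cells are independent under either mixture. In a cell containing $m$ observations, the two mixture densities $q_0,q_1$, relative to the uniform law, are at least $1/2$. Since $\int\psi=0$,

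$$\int(q_0-q_1)^2=\sum_{l\ge L}\binom ml\bigl(b^2\|\psi\|_2^2/g_0^2\bigr)^ld_l^2,$$

where $d_l$ is the difference of the $l$th moments. Also $|d_l|\le K^l$ and $E\binom ml\le(ng_0/N)^l/l!$. The Kullback–Leibler divergence between the mixtures is therefore at most

$$2N\sum_{l\ge L}\frac{(Knb^2/N)^l}{l!}\le KN(nN^{-2k-1})^L\le K/K_1,$$

with $K$ independent of $K_1$. Fix $K_1$ so that the total variation distance is at most $(1-\alpha)/4$.

Let $\psi_0$ be smooth and supported in $[-1,1]$, with $\psi_0(0)=1$ and $\int\psi_0=0$. The function $u(x)=\rho_n\psi_0(x/\varepsilon^{1/\sigma})$ satisfies $J(u)\le K$ and $\|u\|_2\le K\varepsilon$. Adding $\lambda u$ to $f_\xi$, for $0\le\lambda\le\eta$, increases $J$ by at most $K\eta^p$. It changes the law of the sample by at most $K\eta$ in total variation. For small $\eta$, Lemma 1 applies to the conditioned priors as in Theorem 2. It yields an $f=f_\xi$ with

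$$1-2/R\le J(f)\le1,\qquad E_f\mu(C_n)\ge c\rho_n.$$

It remains to bound the modulus at this $f$. Let $f_1\in\mathcal D$ satisfy $\mathrm{TV}(P_{f_1}^n,P_f^n)\le1/2$, and put $v=f_1-f$. The Hellinger affinity of the two product laws is at least $1/2$, so $\int(\sqrt{f_1}-\sqrt f)^2\le K/n$. Both densities are bounded by $a$, and hence $\|v\|_2\le K\varepsilon$.

The function $A=|f^{(k)}|^{p-1}\operatorname{sgn}f^{(k)}$ is smooth and compactly supported. It vanishes on $[-1,1]$ and satisfies $\|A^{(k)}\|_2\le KN^k$. By convexity,

$$M^p\ge\int|f_1^{(k)}|^p\ge\int_{-1}^1|v^{(k)}|^p+M^pJ(f)+p\int Av^{(k)}.$$

Integration by parts bounds the last term in absolute value by $KN^k\varepsilon\le K/R$. Therefore $\int_{-1}^1|v^{(k)}|^p\le K/R$.

Apply a bounded kernel supported on $[-1,1]$ that reproduces polynomials of degree less than $k$, with bandwidth $h\le1$. Taylor's formula and Hölder's inequality give

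$$|v(0)|\le K\bigl(\varepsilon h^{-1/2}+h^{k-1/p}R^{-1/p}\bigr).$$

The choice $h=(\varepsilon R^{1/p})^{1/\sigma}$ gives $|v(0)|\le K\rho_nR^{-\kappa}$. □

**REMARK 1.** By Theorem 1 and (9), every honest set over the classes (a) and (b) has expected measure at least $c\rho_nn^{-\kappa/2}$ at every $f$, with no exception for the boundary. The modulus has exactly this order when $J(f)=1$ and $f$ has finitely many nonzero coefficients, because the subgradient bound in the proof of Theorem 2 then gives $\Delta=O(\varepsilon)$. For a Sobolev ellipsoid of order $s$, this is the minimax rate of the ellipsoid of order $2s$.

**REMARK 2.** At a fixed $f$ with $J(f)<1$, the slack stays bounded away from zero, and the interval of Theorem 3 is within a constant factor of Low's bound. The functions in the corollary therefore lie on the boundary $J(f)=1$. In the $L_2$ metric, which governs statistical distinguishability in (1), it is the set $J(f)<1$ that is of first category.

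**REMARK 3.** For the wavelet ball with $p=\infty$, the coefficients do not share a budget. Each one can be moved by $1/a_i$ in at least one direction. Hence $\omega_n(f)\asymp n^{-s/(2s+1)}$ at every $f$, and fixed-length intervals show that $\Pi_n$ is bounded. This agrees with the fact that the exponent in (5) tends to zero as $p\to\infty$.

**REMARK 4.** The quantity $\Pi_n$ depends on the shape of the boundary, and we do not claim that it is preserved under a change to an equivalent norm. In particular, Theorem 4 is only a lower bound. The exact order is established here for the classes (a) and (b) in the white noise model.
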